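# Bridges and Cut Vertices Determine the Achievable Truthfulness in Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed aggregative optimization, $m$ agents minimize a sum of private costs coupled through an average of their decisions. Without a center, a selfish agent can lie about its own data and about everything it relays. We determine how much truthfulness is achievable on every connected graph when money moves only between neighbors and an agent may deviate arbitrarily. For strongly convex objectives and exact convergence, the least possible gain from deviating is $\Theta(1)$ if the graph has a bridge and $\Theta(\kappa/m)$ otherwise. Here $m-\kappa$ is the size of the largest component that survives the worst deletion of one agent. For convex and nonconvex objectives, we determine the optimality gap needed to limit the gain to $\eta$, up to a logarithmic factor and an additive $O(1/\eta)$, in the range where the gap per agent is below a small multiple of $\eta$. It is the number of bridges plus the number of agents that about $1/\eta$ agents can individually cut off. In all three classes, the gain and the gap per agent can vanish together if and only if $\kappa$ and the number of bridges are both $o(m)$.

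## I. Introduction

Distributed aggregative optimization [2] models tasks such as electric-vehicle (EV) charging [3], in which an agent's cost depends on its own decision and on a network-wide average:

$$\min_{x\in\mathcal X_1\times\cdots\times\mathcal X_m}F(x)=\sum_{i=1}^m f_i(x^i,\phi(x)),\qquad \phi(x)=\frac1m\sum_{i=1}^m g_i(x^i).\tag{1}$$

Only agent $i$ knows $(f_i,g_i,\mathcal X_i)$, and agents communicate along the edges of a graph $G$.

Chen, Egerstedt, and Wang [1] asked whether (1) can be solved without a center so that no agent gains more than $\eta$ by lying. Their algorithm uses joint differential privacy (JDP) and no payments. Its bound on $\eta$ contains a term of the order of the whole range of an agent's cost. Moreover, the stepsizes under which they prove truthfulness exclude those under which they prove exact convergence. This leaves open whether vanishing $\eta$ and exact convergence are compatible at all without a center, even with payments.

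Payments have been used in related problems. Chen and Wang [4] give balanced payments between neighbors for distributed stochastic gradient descent, and obtain a finite gain against deviations that rescale gradients or add noise. Distributed Vickrey–Clarke–Groves mechanisms [5]–[7] and local distributed mechanisms [8] rely on an outside party to handle the money. The Nash mechanisms of [9] use only local messages, but their taxes balance in total rather than edge by edge. When a trusted designer is a node of the network, forms of 2-connectivity govern what can be implemented [10], [11]. With a trusted mediator, JDP gives vanishing $\eta$ in large games [12], [15], and JDP combined with tolls gives approximate social optimality [13], [14].

This paper answers the question when there is no mediator, designer node, or bank. The main contributions, collected in Theorem 4, are as follows.

- For strongly convex $F$, we find the optimal truthfulness level of exactly convergent mechanisms on every connected graph, up to constant factors. It is $\Theta(\kappa/m)$ on bridgeless graphs, and in particular $\Theta(1/m)$ on 2-connected ones. A single bridge raises it to $\Theta(1)$.
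- The optimum is attained by a linearly convergent gradient method with balanced payments between neighbors. The guarantee covers false inputs, false intermediate messages, different messages to different neighbors, and disobeying the computed decision.
- For convex and nonconvex $F$, we give nearly matching bounds on the tradeoff between $\eta$ and the gap to the *global* optimum.
- We characterize the graph sequences on which $\eta$ and the gap per agent can both tend to zero.

The lower bounds hold for all randomized mechanisms, with unlimited computation and communication.

Sec. II gives the model and Sec. III the algorithms. Sec. IV analyzes accuracy. Sec. V proves truthfulness and optimality. Sec. VI gives examples, and Sec. VII concludes.

*Notations:* We write $V=\{1,\dots,m\}$, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\boldsymbol P_{\mathcal X}$ for Euclidean projection. A *bridge* is an edge, and a *cut vertex* a vertex, whose deletion disconnects $G$. A *block* is a maximal connected subgraph with no cut vertex of its own. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on the parameters $L,\mu,d$ below.

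## II. Preliminaries and Problem Statement

### A. Distributed aggregative optimization

**Assumption 1.** Each $\mathcal X_i$ is a nonempty compact convex subset of the unit ball of $\mathbb R^{n_i}$, and $g_i(\mathcal X_i)\subseteq\mathbb B$. On $\mathcal X_i\times\mathbb B$, the quantities $|f_i|$, $\|\nabla f_i\|$, and $\|\nabla g_i\|$ are at most $L$, and $\nabla f_i$ and $\nabla g_i$ are $L$-Lipschitz. The constant $L\ge5$ is public.

**Assumption 2.** The graph $G$ is undirected, connected, and public, and $m\ge4$.

Up to rescaling and additive constants, Assumption 1 is that of [1]. The *general class* contains all instances satisfying it. The *convex class* also requires $F$ to be convex. The *strongly convex class* requires $F$ to be $\mu$-strongly convex, for a fixed $\mu\in(0,1]$.

Let $x^*$ be a global minimizer, and define

$$\lambda(x)=\frac1m\sum_i\nabla_2f_i(x^i,\phi(x)),\qquad F^*=F(x^*),\quad\phi^*=\phi(x^*),\quad\lambda^*=\lambda(x^*).$$

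We call $g_i(x^i)$ the *contribution* of agent $i$.

### B. Truthfulness issues caused by the network

In EV charging, $\lambda^*$ is the cost that one more unit of load imposes on all users together. It does not shrink as $m$ grows, so the natural remedy is a toll $\langle\lambda^*,g_i(x^i)\rangle$. Without a center, two difficulties arise. First, a user who is the only link to a district can quote it a false price and shift its load. Second, the toll must be paid to a neighbor, and a neighbor who both quotes the price and collects the toll will distort it. These difficulties correspond to cut vertices and to bridges, respectively.

### C. Mechanisms and truthfulness

**Definition 1 (Fully distributed mechanism).** A mechanism consists of a program for each agent and a contract for each edge.

The programs run for finitely many rounds. In each round, all agents simultaneously send a separate message to each neighbor. Messages depend on the sender's data, its independent private coins, and the messages it has received. Afterwards each agent $i$ chooses $x^i\in\mathcal X_i$, and its neighbors meter its contribution. A run is *honest* if all agents follow their programs.

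The contract on $\{i,j\}$ specifies the amounts $p_{ij}$ paid by $i$ and $p_{ji}$ paid by $j$. They depend only on the messages sent over this edge and on $g_i(x^i)$ and $g_j(x^j)$. We require $p_{ij}+p_{ji}\ge0$ always. In honest runs, payments must be integrable and satisfy $p_{ij}+p_{ji}=0$.

The mechanism has *sensitivity* $K$ if each $p_{ij}$ is $K_{ij}$-Lipschitz in the meter reading $g_i(x^i)$, with $\sum_jK_{ij}\le K$ for every $i$.

**Definition 2 (Accuracy and truthfulness).** The *loss* of agent $i$ is $f_i(x^i,\phi(x))+\sum_jp_{ij}$. On a class of instances, a mechanism is:

- *$\Delta$-accurate* if $\mathbb E[F(x)]-F^*\le\Delta$ in the honest run on every instance;
- *$\eta$-truthful* if, on every instance, no agent can lower its expected loss by more than $\eta$ by changing its messages and decision while all others follow their programs.

The deviating agent may know the entire instance. Note that $\Delta$ is a total over agents, so the gap per agent is $\Delta/m$.

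### D. Graph parameters

Let $b$ be the number of bridges of $G$.

**Lemma 1.** *There is a block $\mathcal C$, called the core, such that for every $v\in V$ the component $D(v)$ of $G-v$ containing $\mathcal C\setminus\{v\}$ is a largest component of $G-v$. Put $H(v)=V\setminus D(v)$. Then:*

*(i) The sets $H(c)$, $c\in\mathcal C$, partition $V$, and $H(v)\subseteq H(c)$ whenever $v\in H(c)$.*

*(ii) $V$ can be partitioned into connected sets, called clusters, such that $Z\setminus\{v\}\subseteq D(v)$ for every cluster $Z$ and every $v\in Z$. At most $b$ clusters are singletons.*

*Proof.* See Appendix A.

Thus $H(v)$ consists of $v$ and the agents it cuts off. Fix a core. For $r\ge1$, let $\kappa_r$ be the total size of the $r$ largest sets $H(c)$, $c\in\mathcal C$, with $\kappa_r=m$ if $r>|\mathcal C|$. Define

$$\kappa=\kappa_1=\max_v|H(v)|,\qquad \Gamma_r=b+\kappa_r\ln(2m/\kappa_r).$$

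The graph is 2-connected exactly when $\kappa=1$.

## III. Truthful Distributed Algorithm Design

### A. Verified exchanges and tolls

Both algorithms communicate through *exchanges*. Each agent supplies a row from a prescribed set. The rows travel up a fixed spanning tree, and the root sends the resulting table down. A table is *admissible* if its rows lie in the prescribed sets. An agent *notes a fault* if its table is inadmissible or its own row has been altered, and it then continues with an admissible default table. Its *record* is the list of tables it has used.

*Verification* follows the last exchange. Each agent sends its record to all neighbors, and notes a fault if any of theirs differs from its own. Then, for $m$ rounds, every agent that has noted a fault or received an alarm sends an alarm to all neighbors.

A record will determine a price $\lambda\in2L\mathbb B$ and a declared contribution $\hat z^k$ for each agent $k$. Order each cluster cyclically, and let $k^-$ be the predecessor of $k$. In a cluster of size at least two, agent $k$ pays a toll to its successor along a fixed simple path inside the cluster. The first edge carries the metered amount $\langle\lambda,g_k(x^k)\rangle$, and later edges carry $\langle\lambda,\hat z^k\rangle$. In a singleton cluster, $k^-=k$ and no toll is paid.

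If the two records sent over $\{i,j\}$ are equal and admissible, let $q_{ij}=-q_{ji}$ be the net toll crossing from $i$ to $j$. Otherwise let $q_{ij}=0$. The contract is

$$p_{ij}=\begin{cases}q_{ij}&\text{if $j$ sent no alarm to $i$},\\ \max\{q_{ij},0\}+6L&\text{otherwise.}\end{cases}\tag{2}$$

It satisfies Definition 1 with sensitivity $2L$.

**Lemma 2.** *Suppose all agents except possibly $v$ follow their programs and make the contributions they declare.*

*(i) If an agent in $D(v)$ notes a fault, the loss of $v$ is at least $5L$.*

*(ii) Otherwise, all agents in $D(v)$ hold the same admissible record, their own rows in it are unaltered, and*

$$\sum_jp_{vj}\ge\big\langle\lambda,\;g_v(x^v)-g_{v^-}(x^{v^-})\big\rangle.\tag{3}$$

*In an honest run, (3) is an equality and every loss is at most $5L$.*

*Proof.* See Appendix A.

**Remark 1.** Cross-checking with fines follows [10], [16], and paying one agent's tax to others is a classical device [17]. The new element is the choice of clusters. Agent $v$ can deceive $H(v)\setminus\{v\}$ undetectably, but it exchanges tolls only with $D(v)$, where it controls at most $\kappa$ of the $m$ rows.

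### B. Strongly convex objectives

Let $\ell=2L^3$, $\alpha=\mu/\ell^2$, and $\rho=\sqrt{1-\mu^2/\ell^2}$.

**Algorithm 1** (for agent $i$, from any $x_0^i\in\mathcal X_i$).

1. For $t=0,\dots,T$:
   - Exchange the rows $g_i(x^i_t)\in\mathbb B$, and let $\phi_t$ be their average.
   - Exchange the rows $\nabla_2f_i(x_t^i,\phi_t)\in L\mathbb B$, and let $\lambda_t$ be their average.
   - Set $x^i_{t+1}=\boldsymbol P_{\mathcal X_i}\big(x_t^i-\alpha[\nabla_1f_i(x_t^i,\phi_t)+\nabla g_i(x^i_t)\lambda_t]\big)$.
2. Run verification and choose $x^i=x^i_T$. The price is $\lambda_T$, and the declared contributions are the rows averaged in $\phi_T$.

### C. Convex and nonconvex objectives

Without strong convexity, a few false rows can move the optimum far. We therefore draw a common *signal* $\omega=(\phi,\lambda)$ with the exponential mechanism [18]. A private search over aggregate values appears in [15], and randomized relaxation of (1) in [19].

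Fix $r\in\{1,\dots,m\}$ and put $\delta=\kappa_r/m$. Let $\mathcal S$ be the product of $\delta^2$-nets of $\mathbb B$ and $2L\mathbb B$, chosen so that $\ln|\mathcal S|=O(\ln(2/\delta))$. Let $I$ be the union of the $r$ largest sets $H(c)$ and all singleton clusters. Then $|I|\le b+\kappa_r$.

Put $\lambda^i=0$ if the cluster of $i$ is a singleton, and $\lambda^i=\lambda$ otherwise. The *response* $(\bar f_i(\omega),\bar g_i(\omega))$ is the unique minimizer $(y,z)$ of

$$y+\langle\lambda^i,z\rangle+\tfrac\delta2\|z\|^2\quad\text{over}\quad \mathcal K_i(\phi)=\operatorname{conv}\{(f_i(\xi,\phi),g_i(\xi)):\xi\in\mathcal X_i\}.\tag{4}$$

It is the mean of $(f_i(\cdot,\phi),g_i)$ under some finitely supported distribution $\pi_i(\omega)$ on $\mathcal X_i$. The *score* of $\omega$ is

$$Q(\omega)=\sum_{i\notin I}\bar f_i(\omega)+2L\Big\|\sum_{i\notin I}\bar g_i(\omega)-m\phi\Big\|.\tag{5}$$

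**Algorithm 2** (for agent $i$, with a fixed edge $\{u,w\}$ of the core).

1. Exchange the rows $(\bar f_i(\omega),\bar g_i(\omega))_{\omega\in\mathcal S}\in([-L,L]\times\mathbb B)^{\mathcal S}$, and compute $Q$.
2. Agents $u$ and $w$ simultaneously send each other fresh uniform numbers in $[0,1)$ and add them modulo 1, reading a malformed number as 0. They publish the sum in an exchange whose table is admissible only if their rows agree.
3. Use this sum to sample $\omega=(\phi,\lambda)$ from the distribution $\nu(\omega)\propto e^{-Q(\omega)/\kappa_r}$ by a fixed rule.
4. Draw $x^i\sim\pi_i(\omega)$ with fresh coins, and exchange the declared contributions $g_i(x^i)\in\mathbb B$.
5. Run verification and choose $x^i$. The price is $\lambda$.

**Remark 2.** We have not minimized communication. Algorithm 1 sends $O(md)$ numbers per edge per iteration. Algorithm 2 solves the local problem (4) globally at $m^{O(d)}$ signals. The tables are visible to all agents, so differential privacy provides stability here and not confidentiality.

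## IV. Optimization Accuracy and Convergence Rate Analysis

For $\omega=(\phi,\lambda)$, let $e(\omega)=\|\frac1m\sum_{i\in V}\bar g_i(\omega)-\phi\|$ be the error of the announced aggregate.

**Lemma 3.** *We have $\min_{\mathcal S}Q\le F^*+O(b+\kappa_r)$. For every $\omega\in\mathcal S$, independent draws $x^i\sim\pi_i(\omega)$ satisfy*

$$\mathbb E[F(x)]+Lm\,e(\omega)\le Q(\omega)+O(b+\kappa_r).\tag{6}$$

*Proof.* See Appendix B.

**Theorem 1.** *Under Assumptions 1 and 2:*

*(i) Algorithm 1 is $O(m\rho^T)$-accurate on the strongly convex class.*

*(ii) Algorithm 2 is $O(\Gamma_r)$-accurate on the general class, and $\mathbb E_\nu[e(\omega)]=O(\Gamma_r/m)$.*

*Proof.* See Appendix C.

## V. Truthfulness Analysis

### A. Truthfulness guarantee

Let $\varepsilon_T=\kappa/m+(T+1)\rho^T$.

**Lemma 4.** *On a strongly convex instance, suppose all agents except possibly $v$ follow Algorithm 1 and no agent in $D(v)$ notes a fault. Let $x$ be the chosen decisions and $\lambda_T$ the price held by $D(v)$. Then*

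$$\|\lambda_T-\lambda^*\|+\|\phi(x)-\phi^*\|+\max_{j\in D(v)}\|x^j-x^{*j}\|=O(\varepsilon_T).$$

*In an honest run, also $\|x^v-x^{*v}\|=O(\varepsilon_T)$.*

*Proof.* See Appendix D.

**Theorem 2.** *Under Assumptions 1 and 2, with contract (2):*

*(i) If $G$ is bridgeless, Algorithm 1 is $O(\kappa/m+(T+1)\rho^T)$-truthful on the strongly convex class.*

*(ii) For every $G$, Algorithm 2 is $O(1/r+\Gamma_r/m)$-truthful on the general class.*

*Proof.* Fix a deviating agent $v$ and write $D=D(v)$.

(i) For $\xi\in\mathcal X_v$, define

$$h(\xi)=f_v(\xi,\phi^*)+\big\langle\lambda^*,\,g_v(\xi)-g_{v^-}(x^{*v^-})\big\rangle.$$

We first show that $x^{*v}$ nearly minimizes $h$, in the spirit of price taking in large economies [20]. Let $y$ be $x^*$ with its $v$th entry replaced by $\xi$. Then $\phi(y)-\phi^*=(g_v(\xi)-g_v(x^{*v}))/m$. Expanding each $f_j(x^{*j},\cdot)$ at $\phi^*$ leaves a remainder $O(1/m^2)$, so

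$$0\le F(y)-F^*=h(\xi)-h(x^{*v})+O(1/m).\tag{7}$$

Since $b=0$, no cluster is a singleton, and $v^-\in D$. By Lemmas 2 and 4, the honest loss of $v$ is at most $h(x^{*v})+O(\varepsilon_T)$. If $v$ deviates and no agent in $D$ notes a fault, the same lemmas bound its loss below by $h(x^v)-O(\varepsilon_T)$. By (7), its gain is $O(\varepsilon_T)$. If an agent in $D$ notes a fault, the loss is at least $5L$ and there is no gain.

(ii) Define

$$M(\omega)=\min_{\xi\in\mathcal X_v}\{f_v(\xi,\phi)+\langle\lambda^v,g_v(\xi)\rangle\},\qquad U(\omega)=M(\omega)-\langle\lambda^v,\bar g_{v^-}(\omega)\rangle.$$

Independent draws from the $\pi_i(\omega)$ satisfy $\mathbb E\|\phi(x)-\phi\|\le e(\omega)+m^{-1/2}$. By (3) and (4), the honest expected loss is therefore at most

$$\mathbb E_\nu[U+Le]+\delta/2+Lm^{-1/2}.\tag{8}$$

Now let $v$ deviate. At least one of $u,w$ lies in $D$, say $w$. Define an auxiliary table as the first table used by $w$ if its rows in $D$ are unaltered, and as the true table otherwise. Let $\tilde\omega=(\phi,\lambda)$ be the signal obtained from this table and the sum that $w$ computes in Step 2. That sum is uniform and independent of the table, because $w$'s number is fresh and the two numbers are sent simultaneously.

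The auxiliary table is false only on $H(v)$. By Lemma 1(i), this set either lies in $I$ or has size at most $\kappa_r/r$. Each row changes (5) by at most $6L$. Hence, given the table, every probability of $\tilde\omega$ is within a factor $e^{12L/r}$ of the one under $\nu$. The law of $\tilde\omega$ is thus within total variation distance $12L/r$ of $\nu$.

Draw $\tilde x^j\sim\pi_j(\tilde\omega)$ independently for all $j$, using for $j\in D$ the coins of Step 4. If no agent in $D$ notes a fault, all of $D$ uses $\tilde\omega$, and so $x^j=\tilde x^j$ on $D$. By (3), the loss of $v$ is then at least

$$M(\tilde\omega)-\langle\lambda^v,g_{v^-}(\tilde x^{v^-})\rangle-L\|\phi(\tilde x)-\phi\|-2L\kappa/m.$$

This expression is at most $5L$, so it is also a lower bound when a fault is noted. Since $U$ and $e$ are $O(1)$, the expected loss is at least

$$\mathbb E_\nu[U-Le]-O(1/r+m^{-1/2}+\kappa/m).$$

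Subtract this from (8) and apply Theorem 1(ii). The result follows from $2m^{-1/2}\le1/r+r/m$ and $\max\{r,\kappa\}\le\kappa_r=O(\Gamma_r)$. ∎

**Remark 3.** Suppose an agent can only run its program on false data satisfying Assumption 1, which is the deviation emphasized in [1]. Then only its own row is false. With the single cluster $V$, the proof of (i) gives $\eta=O(1/m+(T+1)\rho^T)$ on every connected graph. The dependence on the graph proved next is therefore caused entirely by manipulation of intermediate messages.

### B. Optimal tradeoff between truthfulness and accuracy

**Theorem 3.** *Every mechanism of sensitivity $K$ that is $\Delta$-accurate and $\eta$-truthful on the strongly convex class satisfies the following.*

*(i) If $\eta\le1/768$, then $\Delta\ge2^{-24}\,b/(1+K)^2$.*

*(ii) $\eta+\sqrt{2\Delta/m}\ge(\kappa-1)/(12m)$.*

*(iii) $15m\eta+\Delta+\sqrt{m\Delta/2}\ge1/100$.*

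*If it is $\Delta$-accurate and $\eta$-truthful on the convex class, then also:*

*(iv) If $\kappa_r\le m/2$ and $\eta\le1/(4r)$, then $\Delta\ge(\kappa_r-r)/8$.*

*Proof.* See Appendices E and F.

Call $\eta$ *compatible with exact convergence* if there is a $K$ such that, for every $\Delta>0$, some mechanism of sensitivity $K$ is $\Delta$-accurate and $\eta$-truthful on the strongly convex class. Let $\eta^*(G)$ be the infimum of such $\eta$. For the convex or the general class, let $\Delta^*(G,\eta)$ be the infimum of the accuracies of $\eta$-truthful mechanisms of sensitivity $2L$.

**Theorem 4.** *Under Assumptions 1 and 2:*

*(i) For every $G$,*

$$\eta^*(G)=\begin{cases}\Theta(1)&\text{if $G$ has a bridge},\\ \Theta(\kappa/m)&\text{otherwise.}\end{cases}$$

*(ii) There is a constant $c_0>0$ with the following property. If $0<\eta\le1/768$, $r=\lfloor1/(4\eta)\rfloor$, and $\Gamma_r\le c_0\eta m$, then for both the convex and the general class,*

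$$\Omega(b+\kappa_r-r)\le\Delta^*(G,\eta)\le O\big(b+\kappa_r\ln(2m/\kappa_r)\big).$$

*(iii) Take any of the three classes and a sequence of graphs with $m\to\infty$. Mechanisms with bounded sensitivity, $\eta\to0$, and $\Delta/m\to0$ exist if and only if $b=o(m)$ and $\kappa=o(m)$.*

*Proof.* (i) Let $\Delta\to0$ in Theorem 3. If $b\ge1$, its part (i) gives $\eta^*\ge1/768$, while Algorithm 1 without payments is trivially $2L$-truthful. If $b=0$, its parts (ii) and (iii) give $\eta^*\ge\kappa/(1512m)$, while Theorems 1(i) and 2(i) with large $T$ give $\eta^*=O(\kappa/m)$.

(ii) For small $c_0$, the hypothesis implies $r\le\kappa_r\le m/2$. The lower bound then follows from Theorem 3(i) and (iv). For the upper bound, run Algorithm 2 with parameter $nr$, where $n$ is a constant integer. We have $\Gamma_{nr}\le n\Gamma_r$ and $r\ge1/(8\eta)$, so Theorem 2(ii) bounds the gain by $O(\eta/n+nc_0\eta)$. Choose $n$ large and then $c_0$ small, so that this is at most $\eta$ and $nr\le m$. Theorem 1(ii) gives the accuracy.

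(iii) Necessity follows from Theorem 3(i) and (ii). For sufficiency, run Algorithm 2 with $r=\lceil\sqrt{m/\kappa}\,\rceil$. Then $r\to\infty$ and $\kappa_r\le r\kappa=o(m)$, so $\Gamma_r=o(m)$. ∎

If the core contains at least $r$ cut vertices, then $\kappa_r\ge2r$, and the bounds in (ii) differ only by the logarithm. In that case nonconvexity costs no more than a logarithmic factor, and selecting the signal by differential privacy is nearly optimal.

**Remark 4.** The results concern deviations by one agent, and agents are bound by their contracts. The fines in (2) are forfeited and never arise in honest runs. We do not claim that sending an alarm is optimal once someone has deviated. The lower bounds use the absence of global infrastructure: there are no signatures, pre-shared secrets, broadcast channels, or public readings of $\phi(x)$.

## VI. Illustrative Examples

| Graph | $b$ | $\kappa$ | $\eta^*(G)$ |
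|---|---|---|---|
| Ring, or any 2-connected graph | $0$ | $1$ | $\Theta(1/m)$ |
| Ring of $m/k\ge3$ hubs, each on its own ring of $k\ge3$ agents | $0$ | $k$ | $\Theta(k/m)$ |
| Two equal rings sharing one agent | $0$ | $(m+1)/2$ | $\Theta(1)$ |
| Complete graph with one pendant agent | $1$ | $2$ | $\Theta(1)$ |
| Any tree | $m-1$ | $\ge m/2$ | $\Theta(1)$ |

A ring is as good as a complete graph, although it mixes much more slowly. One pendant agent rules out a small gain under exact convergence, but by Theorem 4(iii) it is harmless if a vanishing gap per agent is acceptable. Trees fail even under that weaker requirement.

For the ring of hubs, $\kappa_r=rk$ when $r\le m/k$. Convex and nonconvex objectives then have $\Delta^*(G,\eta)$ of order $k/\eta$, up to a logarithm, for $\eta\le1/768$ above a constant multiple of $\sqrt{(k\ln m)/m}$.

## VII. Conclusions

Exact convergence, budget balance, and a vanishing gain from arbitrary manipulation are compatible without a center. For strongly convex objectives, this happens exactly on bridgeless graphs with $\kappa=o(m)$, and the optimal gain is $\Theta(\kappa/m)$. Bridges and cut vertices also govern the accuracy lost to truthfulness for convex and nonconvex objectives. For those classes, the logarithmic and additive gaps in Theorem 4(ii) remain open, as does the range $\Gamma_r>c_0\eta m$.

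## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Consider the tree whose nodes are the blocks and cut vertices of $G$, joined by incidence. For each cut vertex $v$, choose a largest component of $G-v$. Direct the tree edge that leads into this component away from $v$, and the other tree edges at $v$ toward $v$. A finite directed tree has a sink, which here must be a block $\mathcal C$. Hence $D(c)$ is a largest component for every $c\in\mathcal C$.

Root the tree at $\mathcal C$. The set $H(c)$ consists of $c$ and the vertices of the blocks below $c$, so these sets partition $V$. Let $v\in H(c)\setminus\{c\}$. The connected set $D(c)\cup\{c\}$ avoids $v$, so it lies in $D(v)$, and $H(v)\subseteq H(c)$. The set $H(v)$ is connected and avoids $c$, so $|H(v)|\le|D(c)|<|D(v)|$. Thus $D(v)$ is a largest component.

As clusters, take $\mathcal C$ and the sets $B\setminus\{t_B\}$, where $B\ne\mathcal C$ is a block and $t_B$ is its parent cut vertex. They partition $V$. They are connected because a block stays connected when one vertex is deleted. A singleton arises only when $B$ is a bridge. The required inclusion holds for $\mathcal C$ by definition. For $v\in B\setminus\{t_B\}$, the connected set $B\setminus\{v\}$ contains $t_B$, which reaches $\mathcal C$ through blocks that avoid $v$. Hence $B\setminus\{v\}\subseteq D(v)$. ∎

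*Proof of Lemma 2.* Tolls use only edges inside clusters. By Lemma 1(ii), $q_{vj}=0$, and hence $p_{vj}\ge0$, for every neighbor $j\notin D(v)$.

If an agent in $D(v)$ notes a fault, the alarm spreads through the connected set $D(v)$ without help from $v$. Every neighbor of $v$ in $D(v)$ then sends it an alarm, and there is at least one such neighbor. So $v$ pays at least $6L$, and $f_v\ge-L$ gives (i).

Otherwise, adjacent agents in $D(v)$ have equal records. There is thus one common record, in which each of them has checked its own rows. Agent $v$ sent this record over every edge into $D(v)$. Each other member of its cluster lies in $D(v)$, so that member's metered and declared contributions agree. All tolls in transit through $v$ therefore cancel, and $\sum_jq_{vj}$ equals the right side of (3). Finally, $p_{vj}\ge q_{vj}$. In an honest run there are no alarms, so equality holds and the loss is at most $L+4L$. ∎

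### B. Proof of Lemma 3

Choose $\phi$ in the net with $\|\phi-\phi^*\|\le\delta^2$. The function

$$\sum_{i\notin I}\big(y_i+\tfrac\delta2\|z_i\|^2\big)+\Big\langle\lambda,\sum_{i\notin I}z_i-m\phi\Big\rangle$$

is convex in $(y_i,z_i)\in\mathcal K_i(\phi)$ and linear in $\lambda\in2L\mathbb B$. These sets are compact and convex, so it has a saddle point. At that point each $(y_i,z_i)$ is the response to $(\phi,\lambda)$, and the inner product equals $2L\|\sum_{i\notin I}z_i-m\phi\|$. So $Q(\phi,\lambda)$ is at most the saddle value. Testing with the points $(f_i(x^{*i},\phi),g_i(x^{*i}))$ bounds that value by

$$F^*+3L(|I|+m\delta^2)+m\delta/2=F^*+O(b+\kappa_r).$$

Now move $\lambda$ to a net point $\lambda'$ within distance $\delta^2$. Adding the optimality inequalities for (4) at $\lambda$ and $\lambda'$ gives

$$\delta\|z_i-z_i'\|^2\le\langle\lambda-\lambda',z_i'-z_i\rangle,$$

so $\|z_i-z_i'\|\le\delta$. The optimal value of (4) moves by at most $\delta^2$, so $|y_i-y_i'|=O(\delta)$. The score moves by $O(m\delta)=O(\kappa_r)$. This proves the first claim.

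For (6), let $\bar\phi=\frac1m\sum_{i\in V}\bar g_i(\omega)$. Smoothness gives

$$f_i(x^i,\phi(x))\le f_i(x^i,\bar\phi)+\langle\nabla_2f_i(x^i,\bar\phi),\phi(x)-\bar\phi\rangle+\tfrac L2\|\phi(x)-\bar\phi\|^2.$$

By independence, the last two terms have expectations at most $2L/m$ and $L/(2m)$. Hence

$$\mathbb E[F(x)]\le\sum_{i\in V}\bar f_i(\omega)+Lm\,e(\omega)+3L.$$

Also, $Q(\omega)\ge\sum_{i\in V}\bar f_i(\omega)+2Lm\,e(\omega)-3L|I|$. Combining the two inequalities gives (6). ∎

### C. Proof of Theorem 1

(i) We have $\nabla_iF(x)=\nabla_1f_i(x^i,\phi(x))+\nabla g_i(x^i)\lambda(x)$. Assumption 1 gives

$$\|\phi(x)-\phi(y)\|\le\frac{L\|x-y\|}{\sqrt m},\qquad\|\lambda(x)-\lambda(y)\|\le\frac{(L+L^2)\|x-y\|}{\sqrt m}.\tag{9}$$

Thus $\nabla F$ is Lipschitz with constant $L+3L^2+L^3\le\ell$.

Let $S\subseteq V$, and let a feasible $y$ agree with $x^*$ outside $S$. Strong convexity gives $\langle\nabla_SF(y)-\nabla_SF(x^*),y^S-x^{*S}\rangle\ge\mu\|y-x^*\|^2$. The projected gradient step fixes $x^{*S}$, projection is nonexpansive, and $1-2\alpha\mu+\alpha^2\ell^2=\rho^2$. Therefore

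$$\|\boldsymbol P_{\mathcal X_S}(y^S-\alpha\nabla_SF(y))-x^{*S}\|\le\rho\|y-x^*\|.\tag{10}$$

With $S=V$, this gives $\|x_T-x^*\|\le2\sqrt m\,\rho^T$. Since $F$ is $O(\sqrt m)$-Lipschitz, (i) follows.

(ii) The entropy of $\nu$ is at most $\ln|\mathcal S|$. It equals $\mathbb E_\nu[Q]/\kappa_r+\ln\sum_\omega e^{-Q(\omega)/\kappa_r}$, which is at least $(\mathbb E_\nu[Q]-\min Q)/\kappa_r$. By Lemma 3, $\mathbb E_\nu[Q]\le F^*+O(\Gamma_r)$. Averaging (6) gives

$$(\mathbb E[F(x)]-F^*)+Lm\,\mathbb E_\nu[e]=O(\Gamma_r),$$

and both terms on the left are nonnegative. ∎

### D. Proof of Lemma 4

Let $S=D(v)$, or $S=V$ in an honest run. Let $y_t$ agree with $x_t$ on $S$ and with $x^*$ elsewhere. The common tables are admissible and have at most $\kappa$ rows outside $S$, so

$$\|\phi_t-\phi(y_t)\|+\|\lambda_t-\lambda(y_t)\|=O(\kappa/m).$$

Each $j\in S$ therefore uses $\nabla_jF(y_t)$ with error $O(\kappa/m)$. By (10),

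$$\|y_{t+1}-x^*\|\le\rho\|y_t-x^*\|+O(\kappa/\sqrt m).$$

Hence $\|y_t-x^*\|/\sqrt m=O(\rho^t+\kappa/m)$, and (9) yields

$$\|\phi_t-\phi^*\|+\|\lambda_t-\lambda^*\|=O(\rho^t+\kappa/m).\tag{11}$$

The chosen decisions agree with $y_T$ on $S$, so $\|\phi(x)-\phi(y_T)\|\le2\kappa/m$. This proves the bounds on $\lambda_T$ and $\phi(x)$.

Now fix $j\in S$, and let $y$ be $x^*$ with its $j$th entry replaced by $x^j_t$. The pair $(\phi(y),\lambda(y))$ is within $O(1/m)$ of $(\phi^*,\lambda^*)$. By (11), agent $j$ uses $\nabla_jF(y)$ with error $O(\rho^t+\kappa/m)$. Applying (10) to the set $\{j\}$ gives

$$\|x_{t+1}^j-x^{*j}\|\le\rho\|x_t^j-x^{*j}\|+O(\rho^t+\kappa/m).$$

Iterating gives $\|x^j_T-x^{*j}\|=O(\varepsilon_T)$. ∎

### E. Auxiliary lemmas for Theorem 3

The lower bounds combine simulation arguments, as in [21], with sums of incentive constraints around cycles, as in [22]. All instances below have $g_i(x)=x$ and $\mathcal X_i\subseteq[-1,1]$. For $d>1$, use only the first coordinate of the aggregate.

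**Lemma 5.** *Let $V\setminus\{v\}=A\cup B$ be a partition with no edge between $A$ and $B$. Let instances $P^A$ and $P^B$ agree with the true instance on $A$ and on $B$, respectively. For every $\xi\in\mathcal X_v$, agent $v$ has a strategy with decision $\xi$ such that:*

- *the decisions of $A$ have the same law as in the honest run on $P^A$;*
- *its expected payment to $A$ is within $K\,\mathbb E|\xi-x^v|$ of its expected payment to $A$ in that run, where $x^v$ is its decision in that run.*

*The same two statements hold simultaneously for $B$ and $P^B$.*

*Proof.* Agent $v$ simulates all agents outside $A$, including itself, on the data of $P^A$ with fresh coins. It connects this simulation to its real edges into $A$. It does the same separately for $B$. Since no edge joins $A$ and $B$, each side together with its simulation forms an honest run. The inputs of the contracts differ from those of that run only in the meter reading of $v$. ∎

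We say that $v$ *shows* $P^A$ to $A$ and $P^B$ to $B$.

**Lemma 6.** *With $v,A,B$ as above, let instances $P^+$ and $P^-$ agree on $A$. Suppose that in both, $\mathcal X_j=\{0\}$ for all $j\notin A$, and that $f_v(0,\phi)=\pm\phi/2$ in $P^\pm$. If the mechanism is $\eta$-truthful on both, their honest expected aggregates satisfy $\phi^+-\phi^-\le2\eta$.*

*Proof.* Let $t^\pm$ be the honest expected payments of $v$ to $A$. In either instance, $v$ can show the other instance to $A$ and the true one to $B$. Therefore

$$\tfrac12\phi^++t^+\le\tfrac12\phi^-+t^-+\eta,\qquad-\tfrac12\phi^-+t^-\le-\tfrac12\phi^++t^++\eta.$$

Add the two inequalities. ∎

### F. Proof of Theorem 3

Parts (i) and (ii) use $f_i(x,\phi)=x^2/2-\beta_ix+a_i\phi$ with $|a_i|,|\beta_i|\le1$. Unless stated otherwise, $a_i=\beta_i=0$ and $\mathcal X_i=\{0\}$. Here $F$ is 1-strongly convex, and $x^{*i}=\boldsymbol P_{\mathcal X_i}(\beta_i-\bar a)$ with $\bar a=\frac1m\sum_ia_i$. For any 1-strongly convex instance with $g_i(x)=x$, accuracy implies

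$$\mathbb E\|x-x^*\|^2\le2\Delta,\qquad|\mathbb E[\phi(x)]-\phi^*|\le\sqrt{2\Delta/m}.\tag{12}$$

**(i) Bridges.** Assume $b\ge1$.

*Step 1: selecting bridges.* For each bridge, designate a *small side* with at most $m/2$ vertices, and call the other its *large side*. Its *inner* endpoint lies on the small side and its *outer* endpoint on the large side.

Large sides of distinct bridges intersect, since otherwise they would be complementary halves and define the same cut. Two bridge cuts never cross, so the small sides are nested or disjoint. Distinct bridges also have distinct inner endpoints, since a common inner endpoint would make their large sides disjoint.

Start from the maximal small sides, and repeatedly merge two sets whose total size is at most $m/2$. At most three sets remain. One of them, $Y$, contains the small sides of at least $b/3$ bridges. The bridges form a forest, so we can properly 2-color their endpoints. Among these $b/3$ or more bridges, select $\lceil b/6\rceil$ whose inner endpoints have the same color.

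Let $J$ be the set of selected inner endpoints. No selected outer endpoint lies in $J$. Let $N$ be the set of vertices that are neither in $Y$ nor selected outer endpoints. Since $\lceil(m-1)/6\rceil\le m/4$ for $m\ge4$, we have $|N|\ge m/4$.

*Step 2: the instances.* For a state $s\in\{0,1\}$, set $a_i=sm/(4|N|)$ on $N$, so that $\bar a=s/4$. Put $z_0=0$ and $z_1=-1/8$. Each $j\in J$ has one of four types, indexed by $k\in\{0,1\}$:

- the flexible type $T_k$ has $\mathcal X_j=[-1,1]$ and cost $c_k(x)=x^2/2-kx/8$;
- the rigid type $R_k$ has $\mathcal X_j=\{z_k\}$.

In state $s$, the optimal decision of type $T_s$ is $z_s$.

*Step 3: six deviations.* Fix $j\in J$, with outer endpoint $v$, and fix the types of $J\setminus\{j\}$. An instance is now a pair (type of $j$, state). In its honest run, let $t(\cdot,\cdot)$ be the expected payment from $j$ to $v$, and $\tau(\cdot,\cdot)$ the expected payment from $j$ to its other neighbors. Let $e_s=\mathbb E|x^j-z_s|$ in the instance $(T_s,s)$. Write $s'=1-s$.

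In $(T_s,s)$, agent $j$ can choose $z_{s'}$, show $(R_{s'},s)$ to the large side, and show $(T_{s'},s')$ to the rest of the small side. Lemma 5 applies because the small side contains no agent of $N$. As $c_s$ is 2-Lipschitz,

$$c_s(z_s)-2e_s+t(T_s,s)+\tau(T_s,s)\le c_s(z_{s'})+t(R_{s'},s)+\tau(T_{s'},s')+Ke_{s'}+\eta.$$

In $(R_s,s)$, agent $j$ can show $(T_s,s)$ to the large side and the true instance to the rest. Thus

$$t(R_s,s)\le t(T_s,s)+Ke_s+\eta.$$

In $(R_s,s)$, agent $v$ can show $(R_s,s')$ to the small side and the true instance to the rest. Its own cost is zero, and by budget balance it receives what $j$ pays. Thus

$$t(R_s,s')\le t(R_s,s)+\eta.$$

Add these three inequalities for $s=0$ and $s=1$. All payments cancel, leaving

$$\tfrac1{64}=c_0(z_0)-c_0(z_1)+c_1(z_1)-c_1(z_0)\le6\eta+2(1+K)(e_0+e_1).$$

If $\eta\le1/768$, then $e_0+e_1\ge2^{-8}/(1+K)$.

*Step 4: averaging.* Draw the state and all types in $J$ independently and uniformly. Given the other types, each of $(T_0,0)$ and $(T_1,1)$ has probability $1/8$. The conditional mean of $|x^j-x^{*j}|^2$ is therefore at least

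$$(e_0^2+e_1^2)/8\ge2^{-20}/(1+K)^2.$$

Summing over $J$ and using (12) gives $\Delta\ge2^{-21}|J|/(1+K)^2$. Since $|J|\ge b/6$, this proves (i).

**(ii) Cut vertices.** Assume $\kappa\ge2$, and take $v$ with $|H(v)|=\kappa$. If $|D(v)|\ge(m-1)/3$, let $B=D(v)$ and $A=H(v)\setminus\{v\}$. Otherwise all components of $G-v$ are smaller than $(m-1)/3$, and we group them into sets $A$ and $B$, each of size at least $(m-1)/3$. In both cases,

$$|A||B|\ge\tfrac29(\kappa-1)(m-1)\ge(\kappa-1)m/6.$$

Let $\mathcal X_j=[-1,1]$ on $A$. In $P^\pm$, set $a_v=\pm1/2$ and $a_j=\mp1$ on $B$. The optimal aggregates are $\pm q$, where

$$q=\frac{|A|(|B|-1/2)}{m^2}\ge\frac{\kappa-1}{12m}.$$

Lemma 6 and (12) give $2q-2\sqrt{2\Delta/m}\le2\eta$.

**(iii) Budget balance.** This part is a quantitative form of Walker's alternating-sum argument [23]. For $S\in\mathbb R$, define

$$\Psi(S)=-\frac{S^2}{4m}+\frac{\cos\pi S}{4\pi^2m},\qquad W(\phi)=\frac1m\max_S\{\Psi(S)-S\phi\}.$$

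We have $\Psi'(0)=0$ and $\Psi''\in[-\frac3{4m},-\frac1{4m}]$. By Legendre duality, $W'(0)=0$, $W''\in[4/3,4]$, and

$$\min_\phi\{mW(\phi)+S\phi\}=\Psi(S),$$

with the minimum attained at $\phi=\Psi'(S)$.

For $a\in[0,1]^m$, let $S=\sum_ia_i$, $\mathcal X_i=[-1,1]$, and

$$f_i(x,\phi)=x^2/2+W(\phi)-\phi^2/2+a_i\phi.$$

Assumption 1 holds with $L=5$, and $F$ is 1-strongly convex. Also $F(x)\ge mW(\phi(x))+S\phi(x)$, with equality when all $x^i$ are equal. Since $\Psi'(S)\in[-3/4,0]$, we get $F^*=\Psi(S)$ and $\phi^*=\Psi'(S)$.

Let $u_i(a)$ be the honest expected loss of agent $i$, and put $h_i(a)=u_i(a)-\Psi(S)$. Let $a$ and $a'$ differ only in coordinate $i$, by $\pm1/30$. Agent $i$ can run its program on $a_i'$, so

$$u_i(a)\le u_i(a')+(a_i-a_i')\,\mathbb E_{a'}[\phi(x)]+\eta.$$

By (12) and Taylor's formula for $\Psi$,

$$h_i(a)-h_i(a')\le\eta+\frac{\sqrt{2\Delta/m}}{30}+\frac{3}{8m\cdot30^2}.$$

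The same bound holds with $a$ and $a'$ exchanged. Taking 30 steps, a change of $a_i$ from 0 to 1 moves $h_i$ by at most $30\eta+\sqrt{2\Delta/m}+1/(80m)$.

Now let $a$ be uniform on $\{0,1\}^m$, and put $\chi=(-1)^S$. Pairing points that differ in coordinate $i$, and summing over $i$, gives

$$\Big|\mathbb E\Big[\chi\sum_ih_i\Big]\Big|\le15m\eta+\sqrt{m\Delta/2}+\tfrac1{160}.$$

By budget balance, $\sum_ih_i$ is within $\Delta$ of $(1-m)\Psi(S)$. The polynomial $S^2$ has degree less than $m$, so $\mathbb E[\chi S^2]=0$. Since $\cos\pi S=\chi$, we obtain $\mathbb E[\chi\Psi(S)]=1/(4\pi^2m)$. The left side above is thus at least $3/(16\pi^2)-\Delta$. Part (iii) follows from $3/(16\pi^2)-1/160>1/100$.

**(iv) Convex objectives.** Assume $\kappa_r>r$. Among the $r$ largest sets $H(c)$, let $H(c_1),\dots,H(c_n)$ be those with at least two elements. Take $f_i(x,\phi)=a_i\phi$. Set $\mathcal X_i=\{0\}$ inside these sets. Outside them, set $\mathcal X_i=[-1,1]$ and $a_i=0$. Then $F$ is linear, and $\phi(x)$ ranges over $[-\theta,\theta]$ for some $\theta\ge1/2$.

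In the instance $P_0$, let $a_{c_k}=-1/2$ and $a_i=1$ on $H(c_k)\setminus\{c_k\}$, for every $k$. Obtain $P_k$ from $P_{k-1}$ by reversing all signs in $H(c_k)$. Let $\phi_k$ be the honest expected aggregate in $P_k$.

Lemma 6 with $v=c_k$ and $A=D(c_k)$ gives $\phi_k-\phi_{k-1}\le2\eta$. Hence $\phi_n-\phi_0\le2r\eta\le1/2$.

On the other hand, $F=S\phi(x)$ in $P_0$ and $F=-S\phi(x)$ in $P_n$, where

$$S=\sum_{k=1}^n\big(|H(c_k)|-\tfrac32\big)\ge\frac{\kappa_r-r}2.$$

Accuracy gives $\phi_0\le-\theta+\Delta/S$ and $\phi_n\ge\theta-\Delta/S$. Therefore $1-2\Delta/S\le1/2$, and $\Delta\ge S/4\ge(\kappa_r-r)/8$. ∎

## References

[1] Z. Chen, M. Egerstedt, and Y. Wang, "Ensuring truthfulness in distributed aggregative optimization," arXiv:2501.08512, 2025.

[2] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," *IEEE Trans. Autom. Control*, 2022.

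[3] Z. Ma, D. Callaway, and I. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. Control Syst. Technol.*, 2013.

[4] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

[5] D. Parkes and J. Shneidman, "Distributed implementations of Vickrey–Clarke–Groves mechanisms," *Proc. AAMAS*, 2004.

[6] T. Tanaka, F. Farokhi, and C. Langbort, "Faithful implementations of distributed algorithms and control laws," arXiv:1309.4372, 2013.

[7] T. Zhong and D. Angeli, "A truthful mechanism design for distributed optimisation algorithms in networks with self-interested agents," arXiv:2507.20250, 2025.

[8] J. Hirvonen and S. Ranjbaran, "Designing local distributed mechanisms," arXiv:2411.06788, 2024.

[9] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641, 2017.

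[10] D. Monderer and M. Tennenholtz, "Distributed games: From mechanisms to protocols," *Proc. AAAI*, 1999.

[11] L. Renou and T. Tomala, "Mechanism design and communication networks," *Theoretical Economics*, vol. 7, pp. 489–533, 2012.

[12] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," *Proc. ITCS*, 2014.

[13] R. Rogers, A. Roth, J. Ullman, and Z. S. Wu, "Inducing approximately optimal flow using truthful mediators," *Proc. ACM EC*, 2015.

[14] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," *Proc. SODA*, 2016.

[15] R. Cummings, M. Kearns, A. Roth, and Z. S. Wu, "Privacy and truthful equilibrium selection for aggregative games," *Proc. WINE*, 2015.

[16] J. Shneidman and D. Parkes, "Specification faithfulness in networks with rational nodes," *Proc. PODC*, 2004.

[17] C. d'Aspremont and L.-A. Gérard-Varet, "Incentives and incomplete information," *J. Public Economics*, 1979.

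[18] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *Proc. FOCS*, 2007.

[19] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, "Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution," *SIAM J. Optim.*, 2023.

[20] D. J. Roberts and A. Postlewaite, "The incentives for price-taking behavior in large exchange economies," *Econometrica*, 1976.

[21] M. Fischer, N. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, 1986.

[22] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Economics*, 1987.

[23] M. Walker, "On the nonexistence of a dominant strategy mechanism for making optimal public decisions," *Econometrica*, 1980.
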